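# A UNIVERSAL CHANGEABLE METRIC FOR SOLVING MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a smooth Hessian metric $G(t,x)$ on $\mathbf R^n$, arbitrarily close to the Euclidean metric and independent of the problem. With it, the continuous linearization method converges for every solvable monotone Lipschitz variational inequality whose convex cone constraint has a Lipschitz derivative and satisfies Slater's condition. The residual is $O(1/t)$, and the constant step parameter is arbitrary. For $n\ge2$, no continuous, bounded and uniformly positive metric depending only on $x$, or only on $t$, has this property.

*Key words.* Continuous methods, changeable metric, monotone operators, linearization

**1. Introduction.** Let $K$ be a closed convex cone in a real normed space $X$, and write $p\le q$ when $q-p\in K$. Let $U_0\subseteq\mathbf R^n$ be closed and convex, and let $g:\mathbf R^n\to X$ be differentiable and convex with respect to this order. Put

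$$U=\{x\in U_0: g(x)\le0\}. \tag{1}$$

Given $F:\mathbf R^n\to\mathbf R^n$, we look for $x_*\in U$ such that

$$\langle F(x_*),x-x_*\rangle\ge0,\qquad x\in U. \tag{2}$$

We assume throughout that $F$ and $g'$ are Lipschitz, that $F$ is monotone on $U_0$, and that the solution set $U_*$ is nonempty. We also assume Slater's condition: $p_c=-g(x_c)\in\operatorname{int}K$ for some $x_c\in U_0$.

Jaćimović [1] proposed to solve this problem by a continuous method which uses only the current value of $F$, the linearized constraint, and a Hessian metric $G(x)$ fixed in advance. His theorem asserts convergence in finite dimensions for all monotone Lipschitz $F$, under a bound on the step that involves a Lagrange multiplier. However, inequality (26) of his proof is equivalent to cocoercivity of $F$, and the assertion fails for the rotation of the plane through a right angle.

The question behind [1] therefore remains. Can a metric chosen without any knowledge of the problem make this method converge under monotonicity alone?

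We show that it can, if the metric depends on both time and position. One Hessian metric serves all the problems described above, with residual $O(1/t)$ and no bound on the step. The metric receives no information about $F$, the constraints, the velocity or the past of the trajectory. For $n\ge2$, neither of its two arguments can be dropped. The result is finite-dimensional. The derivatives of the metric grow very quickly with time, and we make no claim of numerical efficiency.

**2. Method.** Let $G(t,x)$ be a symmetric positive definite matrix depending continuously on $(t,x)$, and let $\gamma>0$. The method is

$$x'(t)+x(t)=P^{G(t,x(t))}_{U(x(t))}\big[x(t)-\gamma G^{-1}(t,x(t))F(x(t))\big],\qquad x(0)=x_0\in U_0, \tag{3}$$

$$U(x)=\{y\in U_0: g_x(y)\le0\},\qquad g_x(y)=g(x)+g'(x)(y-x). \tag{4}$$

Here $P^G_C$ is the projection on $C$ in the norm $\langle Gy,y\rangle^{1/2}$. The Euclidean norm and projection are denoted by $|\cdot|$ and $P_C$. Since $g_x\le g$, we have $U\subseteq U(x)$. We abbreviate (3) to $x'=w(t,x)$. The residual

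$$\operatorname{res}(x)=|x-P_U(x-\gamma F(x))|$$

is continuous and vanishes exactly on $U_*$. The letter $c$ denotes positive constants, which may depend on the problem, on $\gamma$ and on the curve considered.

Call a map $R:\mathbf R^n\to\mathbf R^n$ *admissible* if $R(0)=0$ and its Lipschitz constant is at most $1/4$. For a nonempty closed convex set $C$ and a vector $f$, let $V(C,f,R)$ be the fixed point of the contraction $v\mapsto P_C(-f-R(v))$. It is the only $v\in C$ satisfying

$$\langle f+v+R(v),y-v\rangle\ge0,\qquad y\in C, \tag{5}$$

and

$$|V(C,f,R)|\le\tfrac43\big(|f|+\operatorname{dist}(0,C)\big). \tag{6}$$

If $\|G-I\|\le1/4$, then $w(t,x)=V(U(x)-x,\gamma F(x),G(t,x)-I)$.

To compare two such points $v_i=V(C_i,f_i,R_i)$, put $p=-f_2-R_2(v_2)$ and $p_i=P_{C_i}p$. The fixed point equations and the projection inequalities give

$$|v_1-v_2|\le\tfrac43\big(|f_1-f_2|+|R_1(v_2)-R_2(v_2)|+|p_1-p_2|\big), \tag{7}$$

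$$|p_1-p_2|^2\le|p-p_1|\operatorname{dist}(p_2,C_1)+|p-p_2|\operatorname{dist}(p_1,C_2). \tag{8}$$

Slater's condition implies $q\le c\|q\|p_c$ for all $q\in X$. Also, for $y\in U_0$ and $s\ge0$, the point $(y+sx_c)/(1+s)$ shows that

$$g(y)\le sp_c\ \Rightarrow\ \operatorname{dist}(y,U)\le s|y-x_c|,\qquad g_x(y)\le sp_c\ \Rightarrow\ \operatorname{dist}(y,U(x))\le s|y-x_c|. \tag{9}$$

If $y\in U(\bar x)$, the inequalities $g_{\bar x}(y)\le0$ and $g_x(\bar x)\le g(\bar x)$ yield

$$g_x(y)\le(g'(x)-g'(\bar x))(y-\bar x), \tag{10}$$

and hence

$$\operatorname{dist}(y,U(x))\le c\,|x-\bar x|\,|y-\bar x|\,|y-x_c|. \tag{11}$$

Thus, when $\|G-I\|\le1/4$, the field $w$ is continuous and $|w(t,x)|\le c(1+|x|)$. Trajectories exist on $[0,\infty)$, and we do not need their uniqueness. They remain in $U_0$, because $x(t)$ is an average of $x_0$ and the points $x(s)+x'(s)\in U_0$, $s\le t$.

For gradient operators and $G=G(x)$, the method goes back to [2]. Hessian metrics give convergence in convex minimization [3] and in strictly monotone games [4], but lead to recurrence in zero-sum games with an interior equilibrium [5]. Methods with linearized constraints were studied recently in [6], [7] and [8]. For merely monotone operators, the estimates of [7] concern averaged iterates, and [8] shows that the last iterate of the single-step method can fail to converge.

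The usual remedies alter the method. They add a second evaluation of $F$ [9], or a vanishing regularizing term [10], which can give the rate $O(1/t)$ [11]. Others let the speed of each coordinate depend on the observed payoffs [12], [13], [14]. The result closest to ours is that of Shugart and Altschuler [15]. They solve unconstrained convex-concave problems by gradient descent-ascent with prescribed steps, some of which are negative. They also prove that nonnegative steps depending only on the iteration number cannot succeed. Our metric is prescribed but positive, and it handles general monotone operators and constraints.

**3. Convergence of the method.**

**Theorem 1.** *Let $n\ge1$ and $0<\delta\le1/4$. There is a function $\psi\in C^\infty([0,\infty)\times\mathbf R^n)$, depending only on $n$ and $\delta$, whose Hessian $G=\psi_{xx}$ satisfies*

$$(1-\delta)I\le G(t,x)\le(1+\delta)I \tag{12}$$

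*and has the following property. Assume that:*

*(i) $U_0$ is closed and convex, $g$ is convex and differentiable, $g'$ is Lipschitz, and Slater's condition holds;*

*(ii) $F$ is Lipschitz on $\mathbf R^n$ and monotone on $U_0$, and $U_*\ne\emptyset$;*

*(iii) $\gamma>0$ and $x_0\in U_0$.*

*Then every trajectory of (3), (4) converges to a point $x_\infty\in U_*$, and*

$$\limsup_{t\to\infty}\ t\max\{|x'(t)|,\operatorname{res}(x(t))\}\le\frac{40\,(1+|x_\infty|^2)}{\delta}. \tag{13}$$

The bound (13) involves neither the dimension, nor the Lipschitz constants, nor a multiplier. The time after which it becomes effective does depend on the problem.

**Theorem 2.** *For the same $n$ and $\delta$ there is a smooth function $\psi(t,x)=\sum_{i=1}^n\psi_i(t,x_i)$ whose diagonal Hessian satisfies (12) and has the following property. Under (i)–(iii), every trajectory satisfies $|x'(t)|+\operatorname{res}(x(t))\to0$. If $U_*$ is bounded, this sum is $O(1/t)$ and $\operatorname{dist}(x(t),U_*)\to0$.*

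We prove both theorems together. First we study an auxiliary field, defined by a norm which gives different lengths to $v$ and $-v$. Such a norm amounts to a metric that knows the direction of motion. Then we show that a prescribed symmetric metric reproduces this field with any required accuracy.

*The auxiliary field.* Let $\xi$ be a random vector in $\mathbf R^n$. For Theorem 1 it is standard Gaussian, and $\kappa=\sqrt3$. For Theorem 2 it is uniform on the $2n$ coordinate vectors $\pm\sqrt n\,e_i$, and $\kappa=\sqrt n$. In both cases its distribution is symmetric, and

$$\mathbf E\langle\xi,v\rangle^2=|v|^2,\qquad \mathbf E\langle\xi,v\rangle^4\le\kappa^2|v|^4.$$

Put $\sigma(s)=\frac\delta2\arctan s$, $s_+=\max\{s,0\}$, and

$$\Lambda(x,v)=\tfrac12|v|^2+\tfrac12\mathbf E\big[\sigma(\langle\xi,x\rangle)\langle\xi,v\rangle_+^2\big],\qquad R_x(v)=\mathbf E\big[\sigma(\langle\xi,x\rangle)\langle\xi,v\rangle_+\,\xi\big].$$

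Then $\Lambda\in C^1$ and $\Lambda_v=v+R_x(v)$. Since $|\sigma|\le\delta$, the Cauchy–Schwarz inequality shows that $R_x$ is admissible. Moreover,

$$\tfrac38|v|^2\le\Lambda\le\tfrac58|v|^2,\qquad\langle\Lambda_v,v\rangle=2\Lambda,\qquad\langle R_x(v),x\rangle\ge0. \tag{14}$$

For $Z=\langle\xi,v\rangle$ and $Y=1+\langle\xi,x\rangle^2$, Hölder's inequality gives $\mathbf EZ^2\le(\mathbf E[|Z|^3/Y])^{2/3}(\mathbf EY^2)^{1/3}$. Using the symmetry of $\xi$, we obtain

$$\langle\Lambda_x,v\rangle=\frac\delta8\,\mathbf E\frac{|Z|^3}{Y}\ge\mu(x)|v|^3,\qquad\mu(x)=\frac{\delta}{8(1+\kappa|x|^2)}. \tag{15}$$

In the Gaussian case, the formula $\mathbf E[\xi\varphi(\xi)]=\mathbf E\nabla\varphi(\xi)$ also gives

$$\Lambda_v=\alpha v+\beta x,\qquad\alpha=1+\mathbf E\big[\sigma(\langle\xi,x\rangle)\mathbf 1_{Z>0}\big]\ge\tfrac34,\qquad\beta=\mathbf E\big[\sigma'(\langle\xi,x\rangle)Z_+\big]\ge0. \tag{16}$$

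The auxiliary field is

$$v(x)=V(U(x)-x,\gamma F(x),R_x).$$

By (6)–(8) and (11), it is continuous and $|v(x)|\le c(1+|x|)$. By (5), the point $y=x+v(x)$ maximizes over $U(x)$ the concave function

$$J(x,y)=-\gamma\langle F(x),y-x\rangle-\Lambda(x,y-x).$$

Denote the maximum by $\Phi(x)$. With $v=v(x)$, relation (14) gives

$$\Phi(x)=D(x)+\Lambda(x,v),\qquad D(x)=-\langle\gamma F(x)+\Lambda_v(x,v),v\rangle.$$

The function $\Phi$ is a variant of the gap functions of Fukushima [16] and Taji and Fukushima [17]. That an asymmetric response can make such a function decrease under mere monotonicity is an idea from [12] and [13].

**Lemma 1.** *The function $\Phi$ is locally Lipschitz, with a constant growing at most polynomially in $|x|$. For $x\in U_0$ and $v=v(x)$,*

$$\limsup_{h\downarrow0}\frac{\Phi(x+hv)-\Phi(x)}h\le-D(x)-\mu(x)|v|^3.$$

**Proof.** By (11), the maximizer for $\bar x$ lies within $c(1+|\bar x|)^2|x-\bar x|$ of $U(x)$. The local Lipschitz constants of $J$ grow polynomially, and the first assertion follows.

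Put $x_h=x+hv$, $v_h=v(x_h)$ and $y_h=x_h+v_h$. For $0<h\le1$ we have $x_h\in U_0$, and $v_h\to v$ as $h\to0$. Adding the inequalities $g_x(x_h)\le g(x_h)$ and $g_{x_h}(x)\le g(x)$ gives $(g'(x)-g'(x_h))v\le0$. So, by (10),

$$g_x(y_h)\le(g'(x)-g'(x_h))(v_h-v)\le o(h)\,p_c.$$

Now (9) gives $\operatorname{dist}(y_h,U(x))=o(h)$, whence $\Phi(x)\ge J(x,y_h)-o(h)$. Since $y_h-x=v_h+hv$ and $\Lambda\in C^1$,

$$\Phi(x_h)-\Phi(x)\le-\gamma\langle F(x_h)-F(x),v_h\rangle+h\langle\gamma F(x)+\Lambda_v(x,v)-\Lambda_x(x,v),v\rangle+o(h).$$

By monotonicity, the first term on the right is at most $-\gamma\langle F(x_h)-F(x),v_h-v\rangle=o(h)$. It remains to use (15). ∎

**Lemma 2.** *Let $x:[0,\infty)\to U_0$ be locally Lipschitz, with $|x(t)|\le ce^{ct}$ and*

$$\int_0^\infty e^{Nt}|x'(t)-v(x(t))|\,dt<\infty\quad\text{for every }N. \tag{17}$$

*Let $u(t)=V(C_t,\gamma F(x(t)),Q_t)$, where $Q_t$ is admissible and $C_t$ is a closed convex set with $U-x(t)\subseteq C_t\subseteq U(x(t))-x(t)$. Put $B=\limsup_{t\to\infty}|x(t)|$. Then:*

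*(a) $u(t)\to0$;*

*(b) if $B<\infty$, then $\operatorname{dist}(x(t),U_*)\to0$ and $\limsup_{t\to\infty} t|u(t)|\le23(1+\kappa B^2)/\delta$;*

*(c) if $U_*$ is bounded, then $B<\infty$;*

*(d) in the Gaussian case, $x(t)$ converges to a point of $U_*$.*

**Proof.** All functions are evaluated along $x(t)$, and differential inequalities hold almost everywhere.

First we estimate the violation of the constraint. Since $g(x)+g'(x)v\le0$,

$$(e^tg(x))'\le e^tg'(x)(x'-v)\le ce^t(1+|x|)\,|x'-v|\,p_c.$$

We may integrate this inequality, as one sees by applying the continuous linear functionals that are nonnegative on the closed cone $K$. By (17) we get $g(x(t))\le ce^{-t}p_c$. Hence, by (9),

$$\operatorname{dist}(x,U)\le ce^{-t}(1+|x|). \tag{18}$$

Put $\rho=e^{-t}(1+|x|^2)$. Taking $y=P_Ux-x$ in the inequality (5) for $v$, we obtain $D\ge-c\rho$, and so $\Phi\ge-c\rho$. The same choice in the inequality for $u$ gives $-\gamma\langle F(x),u\rangle\ge\frac34|u|^2-c\rho$. Since $x+u\in U(x)$, it follows that

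$$\Phi\ge J(x,x+u)\ge\tfrac18|u|^2-c\rho. \tag{19}$$

Fix $x_*\in U_*$. Monotonicity, (2) and (18) give

$$\langle F(x),x-x_*\rangle\ge\langle F(x_*),x-x_*\rangle\ge-c\rho.$$

Taking $y=x_*-x$ in (5), we therefore have

$$\langle\Lambda_v,x-x_*\rangle\le D+c\rho. \tag{20}$$

By Lemma 1 and (17), there is a function $r\ge0$ with $\int_0^\infty e^tr\,dt<\infty$ such that

$$\Phi'\le-D-\mu|v|^3+r,\qquad\big(\tfrac12|x-x_*|^2\big)'\le\langle v,x-x_*\rangle+r. \tag{21}$$

Second, we bound the growth of $x$. Let $W=\frac12|x-x_*|^2+\Phi+c_0$, with $c_0$ so large that $W\ge1+|x|^2/8$ for large $t$. By (14), $\langle R_x(v),x-x_*\rangle\ge-c|v|$. Thus (20) and (21) yield

$$W'\le c|v|+c\rho+2r. \tag{22}$$

Since $|v|\le c(1+|x|)$, for large $t$ we get $(\sqrt W)'\le c+ce^{-t}\sqrt W+r$. Gronwall's inequality gives $|x|\le c(1+t)$, and so $\rho\le c(1+t)^2e^{-t}$.

Third, we prove (a) and (b). Choose $c_1>0$ so that the function $\nu=c_1e^{-t/2}$ dominates both $-D$ and $\int_t^\infty r$. Put

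$$A=D+\int_t^\infty r+4\nu,\qquad\Gamma=A+\Lambda=\Phi+\int_t^\infty r+4\nu.$$

Then $A>0$, $|D|\le A$, and $A\le D+5\nu\le4(D+2\nu)$. By (14), $|v|^3\ge2\Lambda^{3/2}$. Hence (21) gives

$$\Gamma'\le-(D+2\nu)-\mu|v|^3\le-\tfrac14A-2\mu\Lambda^{3/2}. \tag{23}$$

Consequently $\int_0^\infty|D|\,dt<\infty$, and $\Gamma$ and $v$ are bounded. Returning to (22), we find $|x|^2\le c(1+t)$, so $\int_0^\infty\mu\,dt=\infty$. At each time, one of $A$ and $\Lambda$ is at least $\Gamma/2$. Since $\mu$ is bounded, (23) rules out a positive limit of $\Gamma$. So $\Gamma\to0$. By (19),

$$|u|^2\le8\Gamma+c\rho, \tag{24}$$

which proves (a). The choice $C_t=U-x(t)$, $Q_t=0$ shows in particular that $\operatorname{res}(x(t))\to0$. Hence all cluster points of the curve lie in $U_*$.

By convexity, $\Gamma^{3/2}\le\Lambda^{3/2}+\frac32\Gamma^{1/2}A$. For large $t$ we have $3\mu\Gamma^{1/2}\le\frac14$, so (23) implies $\Gamma'\le-2\mu\Gamma^{3/2}$, that is, $(\Gamma^{-1/2})'\ge\mu$. If $B<\infty$, this gives

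$$\limsup_{t\to\infty}t\,\Gamma^{1/2}\le8(1+\kappa B^2)/\delta.$$

Since $8\sqrt8<23$, assertion (b) follows from (24).

To prove (c), suppose that $|x(t_j)|\to\infty$, and put $y_j=P_U(x(t_j)-\gamma F(x(t_j)))$. Then $y_j-x(t_j)\to0$. The projection inequality, the Lipschitz condition and monotonicity give vectors $q_j\to0$ such that

$$\langle F(y)+q_j,y-y_j\rangle\ge0,\qquad y\in U.$$

Let $d$ be a cluster point of $y_j/|y_j|$. It is a recession direction of $U$, and $\langle F(y),d\rangle\le0$ on $U$. Hence $\langle F(y),y-x_*-sd\rangle\ge0$ for all $y\in U$ and $s\ge0$. By Minty's lemma, $U_*$ consists of the points $z\in U$ with $\langle F(y),y-z\rangle\ge0$ for all $y\in U$. So $U_*$ contains a ray, and (c) is proved.

Finally, consider the Gaussian case and put $b=\beta/\alpha\ge0$. By (16), (20) and (21), for each $x_*\in U_*$ there is an integrable function $r_*\ge0$ such that

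$$\big(\tfrac12|x-x_*|^2\big)'\le-b\langle x,x-x_*\rangle+r_*. \tag{25}$$

The scalar product is nonnegative when $|x-x_*|\ge|x_*|$. Thus the derivative of $\max\{|x-x_*|,|x_*|\}^2$ is at most $2r_*$, and the curve is bounded.

If $\int_0^\infty b\,dt<\infty$, then (25) shows that $|x(t)-x_*|$ has a limit for each $x_*\in U_*$. Taking a cluster point as $x_*$ proves convergence.

If $\int_0^\infty b\,dt=\infty$, let $x_*$ be the point of least norm in the closed convex set $U_*$. By (b), $\liminf\langle x_*,x-x_*\rangle\ge0$. Hence, for each $\eta>0$ and all large $t$, the function $\varphi=\frac12|x-x_*|^2$ satisfies $\varphi'\le-2b(\varphi-\eta)+r_*$. Integration gives $\limsup\varphi\le\eta$, so $x(t)\to x_*$. ∎

*Removal of the dependence on the direction of motion.* We perturb the metric in thin parallel layers, which travel in one direction at many different speeds. A point moving against the layers crosses them quickly and hardly feels them. A point moving with them cannot escape the layers whose speeds are near its own, and so moves as if the perturbation were present everywhere.

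Transport by travelling waves is familiar from the theory of ratchets [18], and scalar differential equations with rapidly oscillating coefficients were studied in [19]. Here we need an estimate for a coupled, constrained system, uniform over the problems.

Let $M\ge1$. An *$M$-path* is a triple $(x(t),f(t),C(t))$, $0\le t\le1$, of two vectors and a nonempty closed convex set such that:

- $|x(t)|$, $|f(t)|$ and $\operatorname{dist}(0,C(t))$ are at most $M$;
- $x$ and $f$ are Lipschitz with constant $M$;
- $\operatorname{dist}(y,C(s))\le M(1+|y|^2)|t-s|$ for $y\in C(t)$.

For a continuous family $R(t,x;\cdot)$ of admissible maps, define the *defect* of the path by

$$\Delta(R)=\int_0^1\big|x'(t)-V\big(C(t),f(t),R(t,x(t);\cdot)\big)\big|\,dt.$$

By (6), the velocity $V$ in this formula has norm at most $3M$. If $R$ is locally Lipschitz in all its variables, then by (7) and (8) this velocity is Hölder continuous in $t$ with exponent $1/2$. The Hölder constant depends only on $M$ and $R$.

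**Lemma 3.** *Let $k$ be a unit vector, let $a:\mathbf R\to[-\frac14,\frac14]$ be Lipschitz, and let $Q(t,x;v)$ be locally Lipschitz. Suppose that the maps*

$$R^\theta=Q+\theta\,a(\langle k,x\rangle)\langle k,v\rangle k\quad(0\le\theta\le1),\qquad R^+=Q+a(\langle k,x\rangle)\langle k,v\rangle_+k$$

*are admissible for all $t,x$. Given $M\ge1$ and $\varepsilon>0$, there are a smooth function $\chi:\mathbf R^2\to[0,1]$ and a number $\omega>0$ such that, for every $M$-path,*

$$\Delta(R^\chi)\le\omega\ \Rightarrow\ \Delta(R^+)\le\varepsilon.$$

*Here $R^\chi$ denotes $R^\theta$ with $\theta=\chi(t,\langle k,x\rangle)$.*

**Proof.** Along an $M$-path, let $v_\theta$, $v_+$ and $v_\chi$ be the velocities corresponding to these maps. Put $z_\theta=\langle k,v_\theta\rangle$, $z_\chi=\langle k,v_\chi\rangle$, $s(t)=\langle k,x(t)\rangle$ and $a=a(s(t))$.

Add the inequalities (5) for $v_\theta$ and $v_1$, each tested with the other point. Since $R^\theta$ is admissible, we get

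$$\tfrac34|v_\theta-v_1|^2\le(1-\theta)\,az_1(z_\theta-z_1).$$

It follows that

$$\tfrac34|v_\theta-v_1|^2\le az_1(z_\theta-z_1),\qquad|v_\theta-v_1|\le\tfrac13|z_1|. \tag{26}$$

In particular, all $z_\theta$ have the same sign. By uniqueness in (5), $v_+=v_1$ when $z_1\ge0$, and $v_+=v_0$ when $z_1<0$. In either case,

$$|v_\theta-v_+|\le\tfrac23|z_1|\le2M. \tag{27}$$

Fix $\eta\in(0,1)$ with $\eta+4M\sqrt\eta\le\varepsilon$. Divide $[0,1]$ into intervals of equal length $\tau$, so short that $z_1$ and $az_1$ oscillate by at most $\eta$ on each of them. By the Hölder estimate, one $\tau$ serves all $M$-paths. Put $l=\eta\tau$, and let $S$ be the finite set of positive multiples of $\eta$ not exceeding $5M$.

Let $0<\omega<l/4$; one more restriction on $\omega$ is imposed below. Choose a smooth $l$-periodic function $\phi:\mathbf R\to[0,1]$ which equals $1$ within distance $\omega$ of $l\mathbf Z$ and vanishes at distance at least $2\omega$ from $l\mathbf Z$. Define

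$$\chi(t,s)=1-\prod_{\lambda\in S}\big(1-\phi(s-\lambda t)\big).$$

Suppose that $\Delta(R^\chi)\le\omega$. Then

$$\int_0^1|s'-z_\chi|\,dt\le\omega. \tag{28}$$

We shall prove that on each interval $T=[t_0,t_0+\tau]$ of the division,

$$\int_T|v_\chi-v_+|^2dt\le12M^2\eta\tau. \tag{29}$$

*Case 1: $z_1(t_0)\ge4\eta$.* Then $v_+=v_1$ on $T$. Choose $\lambda_\pm\in S$ with $\eta\le\pm(\lambda_\pm-z_1(t_0))\le2\eta$, so that $\lambda_-\le z_1\le\lambda_+$ on $T$.

While $s(t)-\lambda_+t$ lies in an interval $[jl-\omega,jl+\omega]$, we have $\chi=1$. Its derivative is then at most $s'-z_1=s'-z_\chi$. By (28), it cannot cross such an interval upwards during $T$. Its increment over $T$ is therefore at most $l+2\omega\le2l$. In the same way, the increment of $s(t)-\lambda_-t$ is at least $-2l$. Together with (28), this gives

$$\Big|\int_T(z_\chi-z_1)\,dt\Big|\le(\lambda_+-\lambda_-)\tau+2l+\omega\le7\eta\tau.$$

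Integrate the first inequality in (26) with $\theta=\chi(t,s(t))$, and compare $az_1$ with its value at $t_0$. Since $|az_1|\le M$ and $|z_\chi-z_1|\le M$, we obtain

$$\tfrac34\int_T|v_\chi-v_1|^2dt\le7M\eta\tau+M\eta\tau.$$

This implies (29).

*Case 2: $z_1(t_0)\le-4\eta$.* Then $v_+=v_0$ on $T$, and $z_\chi\le-2\eta$ there by (26). Let $E$ be the open $2\omega$-neighbourhood of $l\mathbf Z$. For $\lambda\in S$, put $h(t)=s(t)-\lambda t$ and $T_\lambda=\{t\in T:h(t)\in E\}$.

The increment of $h$ over $T$ is at most $6M\tau$ in absolute value. The change of variables formula therefore gives

$$\Big|\int_{T_\lambda}h'\,dt\Big|=\Big|\int_{h(t_0)}^{h(t_0+\tau)}\mathbf 1_E(y)\,dy\Big|\le4\omega\Big(1+\frac{6M}\eta\Big).$$

Integrating $2\eta\le-h'+|s'-z_\chi|$ over $T_\lambda$, we get

$$2\eta\operatorname{meas}T_\lambda\le\omega(5+24M/\eta).$$

Fix $\omega$, independently of the path, so small that this implies $\sum_{\lambda\in S}\operatorname{meas}T_\lambda\le\eta\tau$. Outside the sets $T_\lambda$ we have $\chi=0$ and $v_\chi=v_+$. Now (29) follows from (27).

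*Case 3: $|z_1(t_0)|<4\eta$.* Then $|z_1|\le5\eta$ on $T$, and (29) follows directly from (27).

Summing (29) and using the Cauchy–Schwarz inequality, we conclude that $\Delta(R^+)\le\omega+4M\sqrt\eta\le\varepsilon$. ∎

**Lemma 4.** *Given $M\ge1$ and $\varepsilon>0$, there are $\varepsilon'>0$ and $\psi\in C^\infty([0,1]\times\mathbf R^n)$ with the following properties. The Hessian $G=\psi_{xx}$ satisfies (12), $\psi=|x|^2/2$ for $t$ near $0$ and $1$, and for every $M$-path*

$$\Delta(G-I)\le\varepsilon'\ \Rightarrow\ \Delta(R_x)\le\varepsilon.$$

*If $\xi$ is uniform on the vectors $\pm\sqrt n\,e_i$, then $\psi$ has the form $\sum_i\psi_i(t,x_i)$.*

**Proof.** In the Gaussian case, let $\tilde\xi$ be the conditional expectation of $\xi$ with respect to a finite partition. In the other case, let $\tilde\xi=\xi$. By Jensen's inequality, $\mathbf E\langle\tilde\xi,v\rangle^2\le|v|^2$ and $\mathbf E|\tilde\xi|^4\le\mathbf E|\xi|^4$.

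Let $R^{(0)}$ be defined as $R_x$, with $\tilde\xi$ in place of $\xi$. For $|x|\le M$ and $|v|\le3M$, these two maps differ by at most

$$c_M\,\mathbf E\big[(1+|\xi|^2+|\tilde\xi|^2)\,|\xi-\tilde\xi|\big].$$

Choose the partition so that this is at most $\varepsilon/4$. Then (7) gives $\Delta(R_x)\le\Delta(R^{(0)})+\varepsilon/3$.

Let $\xi_1,\dots,\xi_N$ be the nonzero values of $\tilde\xi$, with probabilities $\pi_i$. Put $k_i=\xi_i/|\xi_i|$ and $a_i(s)=\pi_i|\xi_i|^2\sigma(|\xi_i|s)$. Then

$$R^{(0)}=\sum_{i=1}^Na_i(\langle k_i,x\rangle)\langle k_i,v\rangle_+k_i,\qquad\sum_{i=1}^N\big(\sup|a_i|\big)\langle k_i,v\rangle^2\le\delta|v|^2. \tag{30}$$

In particular, $|a_i|\le\delta$. By the Cauchy–Schwarz inequality, the first sum remains admissible if any of the factors $\langle k_i,v\rangle_+$ are replaced by $\theta_i\langle k_i,v\rangle$ with $0\le\theta_i\le1$.

We replace these factors one at a time, starting with $\omega_0=\varepsilon/2$. Given $R^{(j-1)}$ and $\omega_{j-1}$, apply Lemma 3 with $k=k_j$, $a=a_j$ and accuracy $\omega_{j-1}$. Take for $Q$ the sum of the other terms of $R^{(j-1)}$; it is locally Lipschitz and already fixed. We obtain $\chi_j$ and $\omega_j>0$ such that

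$$\Delta(R^{(j)})\le\omega_j\ \Rightarrow\ \Delta(R^{(j-1)})\le\omega_{j-1},$$

where $R^{(j)}$ has $\chi_j(t,\langle k_j,x\rangle)\langle k_j,v\rangle$ in place of $\langle k_j,v\rangle_+$. The last map $R^{(N)}$ is linear in $v$.

Choose a smooth function $\zeta:[0,1]\to[0,1]$ which vanishes near the endpoints and equals $1$ outside a set of measure at most $\omega_N/(12M)$. Put

$$\psi(t,x)=\tfrac12|x|^2+\zeta(t)\sum_{i=1}^N\int_0^{\langle k_i,x\rangle}\big(\langle k_i,x\rangle-s\big)\,a_i(s)\chi_i(t,s)\,ds.$$

Then $G-I=\zeta R^{(N)}$, and (12) follows from (30). Since all velocities have norm at most $3M$, we have $\Delta(R^{(N)})\le\Delta(G-I)+\omega_N/2$. So $\varepsilon'=\omega_N/2$ has the required property. The last assertion holds because, in that case, each $k_i$ is a coordinate vector up to sign. ∎

**Proof of Theorems 1 and 2.** For $m=0,1,2,\dots$, apply Lemma 4 with $M=e^{m^2}$ and $\varepsilon=e^{-m^2}$. Denote the resulting function by $\psi^{(m)}$ and the resulting tolerance by $\varepsilon_m$. Define

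$$\psi(t,x)=\psi^{(m)}(t-m,x),\qquad m\le t\le m+1.$$

This function is smooth, depends only on $n$ and $\delta$, and its Hessian satisfies (12).

Now take any problem satisfying (i)–(iii). Let $x:[0,\infty)\to U_0$ be a locally Lipschitz curve such that

$$|x(t)|+|x'(t)|\le ce^{ct},\qquad\int_m^{m+1}|x'(t)-w(t,x(t))|\,dt\le\varepsilon_m\quad\text{for large }m. \tag{31}$$

Every trajectory of (3) is such a curve, since $|w|\le c(1+|x|)$.

By (11) and the first condition in (31), the triple

$$\big(x(t),\ \gamma F(x(t)),\ U(x(t))-x(t)\big),\qquad m\le t\le m+1,$$

is, after a shift of time, an $M$-path with $M=ce^{cm}$. For large $m$ it is therefore an $e^{m^2}$-path. Lemma 4 gives

$$\int_m^{m+1}|x'(t)-v(x(t))|\,dt\le e^{-m^2}$$

for all large $m$, so (17) holds.

Apply Lemma 2 first to $u=w(t,x(t))$, and then to $u=P_U(x-\gamma F(x))-x$. In the Gaussian case, parts (d) and (b) give Theorem 1, because $B=|x_\infty|$ and $23\sqrt3<40$. In the other case, parts (a), (b) and (c) give Theorem 2. ∎

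**Corollary.** *For each of the two metrics there is a grid $0=t_0<t_1<\dots\to\infty$, depending only on $n$ and $\delta$, with the following property. Under (i)–(iii), the iterates*

$$x^{j+1}=x^j+(t_{j+1}-t_j)\,w(t_j,x^j),\qquad x^0=x_0,$$

*satisfy the conclusions of the corresponding theorem, with $t$, $x(t)$, $x'(t)$ replaced by $t_j$, $x^j$, $w(t_j,x^j)$.*

**Proof.** On $[m,m+1]$, the velocities associated with $G-I$ along all $e^{m^2}$-paths have a common Hölder constant. Divide this interval into equal parts on which they oscillate by at most $\varepsilon_m$. This defines the grid.

The steps are at most $1$, so the polygon through the points $(t_j,x^j)$ stays in $U_0$. The bound $|w|\le c(1+|x|)$ gives the first condition in (31). As before, the polygon then defines an $e^{m^2}$-path for large $m$. The second condition in (31) holds by the choice of the grid, and the preceding proof applies. ∎

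For $U=\mathbf R^n$ and the diagonal metric, this iteration is $x_i^{j+1}=x_i^j-\gamma_{ij}(x_i^j)F_i(x^j)$, with prescribed positive functions $\gamma_{ij}$. It drives $F(x^j)$ to zero for every monotone Lipschitz $F$ that has a zero. So the negative steps of [15] become unnecessary once the step of a coordinate may depend on the value of that coordinate. We obtain no useful bound on the number of iterations.

**4. Sharpness of the result.**

**Theorem 3.** *Let $n\ge2$ and $\gamma>0$. Let $G(t,x)$ be continuous and symmetric, with all eigenvalues in a fixed compact subset of $(0,\infty)$. Assume one of the following:*

*(a) $G$ does not depend on $x$;*

*(b) $G$ does not depend on $t$;*

*(c) $G=\psi_{xx}$ with $\psi$ smooth, and $\int_0^\infty\sup_x\|G_t(t,x)\|\,dt<\infty$.*

*Then there is a problem satisfying (i)–(iii), with $F$ linear and $U_*=\{0\}$, for which some trajectory of (3), (4) does not converge to $0$.*

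**Proof.** Take $U_0=\mathbf R^2\times\{0\}$, $X=\mathbf R$, $K=[0,\infty)$ and $g\equiv-1$. Let $F(x)=\mp x^\perp$, where $x^\perp=(-x_2,x_1,0,\dots,0)$. Then $U_*=\{0\}$. The method becomes the planar system

$$x'=\pm\gamma\,\bar G^{-1}x^\perp,$$

where $\bar G$ is the upper left $2\times2$ block of $G$.

In case (a) the system is linear and its matrix has trace zero. Its fundamental matrix has determinant $1$, so not all solutions tend to zero.

In case (b), use the polar angle $\varphi$ and $y=\ln|x|$. The angular speed lies between two positive constants. The nonzero orbits are the solutions of an equation $dy/d\varphi=h(\varphi,y)$, where $h$ is continuous, bounded and $2\pi$-periodic in $\varphi$. The two signs of $F$ traverse these orbits in opposite directions.

Take an arc making one full turn. Choose the sign of $F$, and measure $\varphi$ along the motion, so that $y(2\pi)\ge y(0)$. On each later turn, continue $y$ by the maximum of an arbitrary continuation and the function $y(\varphi-2\pi)$. The maximum of two solutions of a scalar equation is a solution. We thus obtain an orbit with $y(\varphi+2\pi)\ge y(\varphi)$, which stays away from the origin.

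In case (c), put

$$H(t,x)=\psi(t,0)-\psi(t,x)+\langle\psi_x(t,x),x\rangle=\int_0^1s\,\langle G(t,sx)x,x\rangle\,ds.$$

This function is comparable with $|x|^2$, and $H_x=Gx$. Along a trajectory, $\langle H_x,x'\rangle=\pm\gamma\langle x,x^\perp\rangle=0$. Hence $|dH/dt|\le c\sup_x\|G_t\|\,H$, and $H$ stays away from zero if $x_0\ne0$. ∎

Finally, the power of $t$ in (13) cannot be increased for any continuous metric whose eigenvalues are bounded as in Theorem 3. Let $U=U_0$ be the unit segment of the first coordinate axis, and let $F(x)=x_1^pe_1$ on it, with $p>1$. For a small positive initial value the projection does not reach the ends of the segment, and $x_1'=-\gamma x_1^p/G_{11}$. Thus $|x'(t)|$ is of exact order $t^{-p/(p-1)}$, and the exponent $p/(p-1)$ tends to $1$ as $p\to\infty$.
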